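# What Is Kingman's Law Worth to a Forecaster? Boosted Exponential Models Trained on Queueing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waiting times in a congested queue are nearly exponential, and this has been used to justify parametric boosting over distribution-agnostic forecasting. But the mechanism that makes waits exponential also makes them strongly dependent. We determine what the exponential law is worth when the training data come from the queue itself. With independent data, the likelihood fit halves the excess continuous ranked probability score (CRPS) of the empirical distribution. We prove that dependence adds exactly the same leading term to both, so in heavy traffic the relative gain vanishes. The likelihood fit is then the worse forecast of every exceedance probability below the 83rd percentile, even when the model is exactly correct. These results hold for M/M/c queues at any load and for GI/GI/1 queues in heavy traffic. We then give an explicit smooth convex loss that is optimal among scale-equivariant losses. In heavy traffic it restores the factor of one half, and no forecaster can do better in the local minimax sense.

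*Key words:* distributional forecasting, gradient boosting, wait times, heavy traffic, CRPS

## 1. Introduction

A distributional forecast of waiting times can be built in two ways. One can learn the whole conditional distribution from data, as quantile regression forests do (Meinshausen 2006, Arora et al. 2023). Or one can take the family from queueing theory and learn only its parameters. Gürlek, de Véricourt and Lee (2024), henceforth GVL, argue for the second route. They invoke Kingman's (1962) theorem that waits in heavy traffic are nearly exponential, and fit the model by boosting. In an emergency department they obtain a CRPS several percent below that of the forest.

There is a tension in this argument. The usual case for fitting by likelihood assumes independent observations, as does GVL's theory. Yet waits become exponential because they follow a slow reflected random walk, in which neighbouring patients wait almost equally long. We therefore ask: *what is Kingman's law worth when the training data come from the queue that produces it?*

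Suppose a tree leaf contains $N$ of $n$ consecutive patients. Let $T$ be the length of the record on the queue's diffusion time scale, which is of order $n(1-\rho)^2$ at utilization $\rho$. For waits of mean one, we show that the excess CRPS is asymptotically

$$
\frac1{2N}+\frac1T\quad\text{for the empirical distribution},\qquad
\frac1{4N}+\frac1T\quad\text{for the exponential likelihood fit}.
$$

The model halves the sampling term and leaves the queueing term unchanged. When $N\gg T$ the two forecasts tie, and at most thresholds the correct model loses (Table 1).

The fault lies with the likelihood. We embed GVL's loss in a one-parameter family of convex losses and identify the best member for every value of $N/T$. When $N\gg T$ the excess CRPS falls to $1/(2T)$, and we prove a matching lower bound over all forecasters.

**Table 1.** Limiting excess score of the exponential forecast, divided by that of the empirical distribution. The last three columns give the Brier score for exceeding the stated percentile.

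| | CRPS | 50th | 70th | 90th |
|---|---|---|---|---|
| Likelihood, independent data | 0.50 | 0.48 | 0.62 | 0.59 |
| Likelihood, queueing data, $N\gg T$ | 1.00 | 1.57 | 1.28 | 0.79 |
| Proposed loss, queueing data, $N\gg T$ | 0.50 | 0.78 | 0.64 | 0.40 |

The closest earlier work is by Glynn and Torres (1996, 1997). They show that the observation time needed to estimate a tail probability grows exponentially in the threshold for the empirical frequency, but only quadratically under a parametric model of the input. Their comparison concerns the far tail, where we also find that the model wins. Whitt (1989, 1992) and Asmussen (1992) developed the Brownian approximations for the variance of a time average on which we build. Kessler et al. (2001) give a general efficiency theory for Markov chains with a parametric marginal law, under which the marginal likelihood need not be efficient. Minimax rates for distributional regression are studied by Pic et al. (2023) and Kunkel et al. (2026), whereas our question turns on constants. To our knowledge the tie, the reversal in the body of the distribution, the optimal loss, and the sharp minimax constant for CRPS are new.

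## 2. Boosted Exponential Forecasts

Patient $i$ has covariates $X_i$ and waits $Y_i=b(X_i)Z_i$, where $Z_1,\dots,Z_n$ are consecutive waits in a stationary queue. The covariates are i.i.d. and independent of the queue. Under first-come first-served, $b$ is constant. A nonconstant $b$ is the simplest way to let waits depend on covariates while keeping them conditionally exponential.

Like GVL, we take $b$ to be constant on the cells of a fixed partition, which we call leaves. The forecasts below are computed leaf by leaf and are scale equivariant, so it suffices to study one leaf with $b=1$. Given its size $N$, its index set $\mathcal L$ is a uniformly random subset of $\{1,\dots,n\}$. We write
$$\mathbb P_N g=N^{-1}\sum_{i\in\mathcal L}g(Z_i).$$

### 2.1. The Value of the Exponential Model

Let $S(y)=P(Z_1>y)$, and let $\hat S$ be a forecast of $S$ for a future patient who is independent of the training data. Its expected excess CRPS and its expected excess Brier score at threshold $y$ are (Gneiting and Raftery 2007)
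$$
\operatorname{Reg}(\hat S)=E\|\hat S-S\|^2,\qquad \operatorname{Reg}_y(\hat S)=E\{\hat S(y)-S(y)\}^2,
$$
where $\|\cdot\|$ is the norm of $L^2(0,\infty)$. We call these regrets.

The agnostic forecast is $\hat S_{\rm emp}(y)=\mathbb P_N g_y$, where $g_y(x)=1\{x>y\}$. This is what a quantile regression tree returns.

The parametric forecast is $S_a(y)=e^{-y/a}$ for an estimated mean $a$, with $S_0=0$. With shape $\gamma=1$ and location zero, GVL's loss for the scale is $ye^\beta-\beta$, the exponential negative log-likelihood. Its minimizer in the leaf gives $e^{-\beta}=\hat m_0$, the leaf mean. For independent exponential data the two regrets are asymptotically $1/(2N)$ and $1/(4N)$.

### 2.2. Estimation Algorithm

For $s>0$ define
$$
f_s(x)=\frac{1-(1+s)e^{-sx}}{s},\qquad \ell_s(y,\beta)=\int_0^\beta f_s(ye^t)\,dt .
$$
The loss $\ell_s$ is smooth and convex in $\beta$, with bounded gradient and curvature. As $s\to0$, $f_s(x)\to f_0(x)=x-1$, which recovers GVL's loss up to a term free of $\beta$.

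We propose to boost with the gradient $f_s(Y_ie^{\beta(X_i)})$ in place of $Y_ie^{\beta(X_i)}-1$. We analyze the resulting empirical risk minimizer $\hat\beta$. In a leaf, $\hat m_s=e^{-\hat\beta}$ solves
$$
\frac1N\sum_{i\in\mathcal L}e^{-sZ_i/\hat m_s}=\frac1{1+s}. \tag{1}
$$
If there are so many zero waits that (1) has no solution, we set $\hat m_s=0$.

Matching an empirical Laplace transform is a classical device (Feigin et al. 1983; for queues, Ravner et al. 2019). Proposition 3 shows that here it is exactly the optimal one.

## 3. Regret Under Queueing Dependence

All limits are taken as $n\to\infty$, and the queue may change with $n$. Service is first-come first-served.

**Assumption 1.** The sequence $(Z_k)$ is stationary and one of the following holds.

- **(E)** The $Z_k$ are the successive positive waits in an M/M/c queue, with any $c\ge1$. The arrival rate is $\lambda$, the total service rate is $\nu$, and the time unit is chosen so that $\nu-\lambda=1$. The load $\rho=\lambda/\nu$ is bounded away from zero. Put $\delta=1/(\lambda\nu)=(1-\rho)^2/\rho$.
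- **(H)** The $Z_k$ are the waits in a GI/GI/1 queue, so $Z_k=(Z_{k-1}+\eta_k)^+$, where $\eta_k=V_k-A_k$ is a service time minus an interarrival time. The time unit is chosen so that $E\eta=-\delta$ and $\operatorname{Var}\eta=2\delta$. We have $\delta\to0$, and $\|V\|_q+\|A\|_q\le C_q\sqrt\delta$ for every $q$.

**Assumption 2.** $N\to\infty$ and $T:=n\delta\to\infty$. Write $r=1/N+1/T$.

**Assumption 3.** Either (E) holds, or $\delta=o(r)$.

**Remark 1.** Under (E) the waits are exactly unit exponential. Under (H), $\delta=2(1-\rho)^2/c_0^2$ with $c_0^2=\operatorname{Var}(V-A)/(EA)^2$. The moment condition holds if $V/EA$ and $A/EA$ have bounded moments of each order and $c_0$ stays away from zero. Log-normal service times are therefore covered. Assumption 3 makes the error in Kingman's approximation negligible, and it holds if $n\delta^2\to0$.

Let $\xi$ be unit exponential, and let $\mathcal G$ consist of the Lipschitz functions and the indicators $g_y$. For $g\in\mathcal G$ put $\bar g=g-Eg(\xi)$ and
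$$
h(x)=h_g(x)=-\int_0^\infty\bar g(x+t)e^{-t}dt,\qquad\text{so that}\qquad h(0)=0,\quad h'-h=\bar g .
$$
Expectations of functions written without an argument are taken at $\xi$. Integration by parts gives
$$
Ef'=Ef-f(0) \tag{2}
$$
for absolutely continuous $f$ with $f'$ of polynomial growth. Taking $f=h^2$ and $f=xh$ yields $\operatorname{Var}g(\xi)=Eh'^2$ and $E\xi\bar g(\xi)=-Eh$. Define
$$
w(g)=\frac{Eh'^2}{N}+\frac{2Eh^2}{T}.
$$
Proposition 5 shows that this is the variance of $\mathbb P_Ng$ up to $o(r)$. Direct integration gives the cases we need.

| $g$ | $h_g(x)$ | $Eh'^2$ | $Eh^2$ | $-Eh$ |
|---|---|---|---|---|
| $f_0$ | $-x$ | $1$ | $2$ | $1$ |
| $f_s$ | $\dfrac{e^{-sx}-1}{s}$ | $\dfrac1{1+2s}$ | $\dfrac2{(1+s)(1+2s)}$ | $\dfrac1{1+s}$ |
| $g_y$ | $e^{-y}-e^{-(y-x)^+}$ | $e^{-2y}(e^y-1)$ | $2e^{-2y}(e^y-1-y)$ | $ye^{-y}$ |

Sections 3.1 and 3.2 contain the main results. The supporting results they use are proved in Section 3.3.

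### 3.1. The Likelihood Fit Ties with the Empirical Distribution

**Proposition 1.** *Let $m=EZ_1$ and $\Delta=\|S-S_m\|^2$. Under Assumptions 1 and 2,*
$$
\operatorname{Reg}(\hat S_{\rm emp})=\frac1{2N}+\frac1T+o(r),\qquad
\operatorname{Reg}(S_{\hat m_0})=\frac1{4N}+\frac1T+\Delta+o(r).
$$
*Here $\Delta=0$ under (E), and $\Delta\le C\delta$ under (H). In particular, if $T=o(N)$, the ratio of the second regret to the first has lower limit at least one. It tends to one under Assumption 3.*

*Proof.* Since $\hat S_{\rm emp}$ is unbiased, Proposition 5 gives $\operatorname{Reg}(\hat S_{\rm emp})=\int w(g_y)\,dy+o(r)$. Moreover,
$$
\int_0^\infty w(g_y)\,dy=\frac1N\int_0^\infty(e^{-y}-e^{-2y})\,dy+\frac4T\int_0^\infty\{e^{-y}-(1+y)e^{-2y}\}\,dy=\frac1{2N}+\frac1T .
$$

Let $D_m=\partial S_m/\partial m$, so that $\|D_m\|^2=1/(4m)$. For $m\in[1/2,2]$ and every $a\ge0$,
$$
\|S_a-S_m-(a-m)D_m\|\le C(a-m)^2. \tag{3}
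$$
For $|a-m|\le m/2$ this is Taylor's theorem. For other $a$ it follows from $\|S_a-S_m\|^2=(a-m)^2/\{2(a+m)\}$. The bound (3) also holds pointwise at each fixed $y$, by Taylor's theorem and boundedness of $S_a(y)$.

Under (H), Lemma 4 gives $|m-1|\le C\sqrt\delta$ and $\Delta\le C\delta$. By Lemma 3, $E(\hat m_0-m)^4=O(r^2)$. Hence
$$
S_{\hat m_0}-S=(\hat m_0-m)D_m+(S_m-S)+\mathcal R,\qquad E\|\mathcal R\|^2=O(r^2).
$$
The first term has mean zero and the second is deterministic. Therefore
$$
\operatorname{Reg}(S_{\hat m_0})=\frac{\operatorname{Var}\hat m_0}{4m}+\Delta+O\big(r^{3/2}+r\sqrt\Delta\big).
$$
Finally, $\operatorname{Var}\hat m_0=w(f_0)+o(r)=1/N+4/T+o(r)$ by Proposition 5. ∎

The tie is a cancellation between thresholds. The next result shows this, and also evaluates the proposed loss.

**Proposition 2.** *Fix $s\ge0$ and $y>0$, and let*
$$
v_s=\frac{1+s}{1+2s}\Big(\frac{1+s}N+\frac4T\Big).
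$$
*Under Assumptions 1–3,*
$$
\operatorname{Reg}(S_{\hat m_s})=\frac{v_s}4+o(r),\qquad \operatorname{Reg}_y(S_{\hat m_s})=y^2e^{-2y}v_s+o(r),
$$
$$
\operatorname{Reg}_y(\hat S_{\rm emp})=e^{-2y}\Big\{\frac{e^y-1}N+\frac{4(e^y-1-y)}T\Big\}+o(r).
$$

*Proof.* The last claim is Proposition 5 for $g_y$.

For the others, Lemma 4 and Assumption 3 give $\|S-S_1\|+|S(y)-S_1(y)|=o(\sqrt r)$. By (3) it is then enough to prove
$$
E(\hat m_s-1)^2=v_s+o(r),\qquad E(\hat m_s-1)^4=O(r^2). \tag{4}
$$
For $s=0$ this follows from Proposition 5 and Lemmas 3 and 4.

Let $s>0$, and put
$$
\Psi(\beta)=\frac1N\sum_{i\in\mathcal L}f_s(Z_ie^\beta),\qquad
\psi(\beta)=Ef_s(\xi e^\beta)=\frac{e^\beta-1}{1+se^\beta}.
$$
The function $\Psi$ is nondecreasing. It also satisfies $|\Psi''|\le C$, because $(z-z^2)e^{-z}$ is bounded on $[0,\infty)$. The functions $x\mapsto f_s(xe^\beta)$ with $|\beta|\le1$, and $x\mapsto xf_s'(x)$, are uniformly Lipschitz. So Lemmas 3 and 4 give, for every $q$,
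$$
\sup_{|\beta|\le1}\|\Psi(\beta)-\psi(\beta)\|_q+\|\Psi'(0)-\psi'(0)\|_q\le C_q\sqrt r,\qquad E\Psi(0)=o(\sqrt r).
$$

If $\Psi(-t)<0<\Psi(t)$, then $|\hat\beta|<t$. Also $|\psi(\pm t)|\ge ct$ on $[0,1]$. Markov's inequality therefore yields
$$
P(|\hat\beta|>t)\le C_q(\sqrt r/t)^q,\qquad 0<t\le1,
$$
where $\hat\beta=\infty$ if (1) has no solution.

Let $G=\{|\hat\beta|\le1\}$. Taking $q=8$ gives $\|\hat\beta1_G\|_4=O(\sqrt r)$. On $G$ we have
$$
0=\Psi(0)+\hat\beta\Psi'(0)+O(\hat\beta^2),\qquad \hat m_s-1=-\hat\beta+O(\hat\beta^2).
$$
Since $\psi'(0)=1/(1+s)$, it follows that
$$
\big\|\{\hat m_s-1-(1+s)\Psi(0)\}1_G\big\|_2=O(r).
$$

The complement of $G$ has probability $O(r^p)$ for every $p$. Jensen's inequality in (1) gives $\hat m_s\le s\hat m_0/\log(1+s)$, so all moments of $\hat m_s$ are bounded and the complement is negligible. Now (4) follows from Proposition 5, because $(1+s)^2w(f_s)=v_s$. ∎

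**Corollary 1.** *If also $T=o(N)$, then*
$$
\frac{\operatorname{Reg}_y(S_{\hat m_0})}{\operatorname{Reg}_y(\hat S_{\rm emp})}\longrightarrow\frac{y^2}{e^y-1-y}.
$$
*The limit decreases from $2$ to $0$ as $y$ increases. It exceeds one exactly when $y<y^*$, where $y^*\approx1.793$ is the positive root of $e^y=1+y+y^2$. This is the 83.4th percentile of the wait.*

*Proof.* Take $s=0$ in Proposition 2. The reciprocal of the limit is $\sum_{k\ge0}y^k/(k+2)!$, which is increasing. ∎

### 3.2. Optimality of the Proposed Loss

A scale-equivariant loss that is consistent for the exponential mean has a gradient of the form $\bar g(ye^\beta)$. The expected gradient has slope $E\xi\bar g(\xi)=-Eh_g$ at $\beta=0$. The sandwich variance of the associated estimator is thus
$$
v(g)=w(g)/(Eh_g)^2 .
$$
In particular $v(f_s)=v_s$.

**Proposition 3.** *Let $s_*>0$ solve $s_*(1+s_*)=2N/T$. Every $g\in\mathcal G$ with $Eh_g\ne0$ satisfies*
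$$
v(g)\ge v_{s_*}=(1+s_*)^2/N,
$$
*with equality only when $\bar g$ is a multiple of $f_{s_*}$.*

*Consequently, suppose that Assumptions 1–3 hold and $s_*\to s\in(0,\infty)$. Then $S_{\hat m_s}$ has asymptotically strictly smaller regret than $\hat S_{\rm emp}$ at every threshold, and*
$$
\frac{\operatorname{Reg}(S_{\hat m_s})}{\operatorname{Reg}(\hat S_{\rm emp})}\longrightarrow\frac{(1+s)^2}{2(1+s+s^2)}\le\frac23 .
$$

*Proof.* Put $\kappa=2N/T$ and define the inner product $[h,k]=Eh'k'+\kappa Ehk$. Then $Nw(g)=[h_g,h_g]$.

Let $k(x)=1-e^{-s_*x}$, so that $k'-k''=\kappa(1-k)$. If $h(0)=0$, then (2) applied to $hk'$ gives
$$
[h,k]=Eh(k'-k''+\kappa k)=\kappa Eh .
$$
By the Cauchy–Schwarz inequality, $\kappa^2(Eh)^2\le[h,h]\,[k,k]=[h,h]\,\kappa Ek$. Hence
$$
Nv(g)\ge\kappa/Ek=(1+s_*)^2,
$$
with equality exactly when $h_g$ is a multiple of $k$.

By Proposition 2 and the table above, $\operatorname{Reg}_y(\hat S_{\rm emp})=y^2e^{-2y}v(g_y)+o(r)$. The function $\bar g_y$ is not a multiple of $f_s$, which proves the claim about thresholds. Finally, $N\operatorname{Reg}(\hat S_{\rm emp})\to\{1+s(1+s)\}/2$, and $(1+s)^2\le\frac43(1+s+s^2)$. ∎

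Proposition 3 compares losses. We next compare arbitrary forecasters, which may use all $n$ waits and their order.

**Proposition 4.** *Suppose $T\to\infty$ and that either (E) holds, or (H) holds with $n\delta^2\to0$. There are queues $Q_\tau$, $\tau\in\mathbb R$, with $Q_0$ the given one, each satisfying the same assumption after time is rescaled by a factor $1+o(1)$, such that every sequence of forecasts obeys*
$$
\lim_{H\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\tau|\le H}\ \frac{\operatorname{Reg}^{Q_\tau}(\hat S)}{1/(4n)+1/(2T)}\ \ge\ 1 .
$$
*If $T=o(N)$, then $S_{\hat m_s}$ attains this bound when $s\to\infty$ slowly enough. The local minimax regret is then $\{1+o(1)\}/(2T)$.*

*Proof.* Put $a=(1/n+2/T)^{1/2}$. All estimates below are uniform in $|\tau|\le H$.

*Step 1: the perturbations.* Under (E), use the rates
$$
\nu_\tau=\nu-\frac{\tau\nu^2}{na},\qquad \lambda_\tau=\lambda+\frac{\tau\lambda^2}{na}.
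$$
Since $\lambda^2+\nu^2=1+2/\delta=na^2$, the wait is exponential with mean $m_\tau=1/(1-\tau a)$. By Lemma 2 we may generate the waits from i.i.d. exponential pairs $(A_k,V_k)$. The Fisher information about $\tau$ at zero in $n$ pairs is one.

Under (H), let $\phi_V$ and $-\phi_A$ be the centred versions of $\min\{V/\sqrt{2\delta},\,n^{1/4}\}$ and $\min\{A/\sqrt{2\delta},\,n^{1/4}\}$. Their variances sum to $1+o(1)$. Multiply the laws of $V$ and $A$ by $1+\tau\phi_V/\sqrt n$ and $1+\tau\phi_A/\sqrt n$ respectively. These factors eventually lie in $[1/2,2]$, so the moment bounds persist. We obtain
$$
E_\tau\eta=-\delta\{1-\tau a+o(a)\},\qquad \operatorname{Var}_\tau\eta=2\delta\{1+O(n^{-1/2})\}.
$$
Here $n^{-1/2}=o(a)$ and $\sqrt\delta=o(a)$. Thus
$$
m_\tau:=\frac{\operatorname{Var}_\tau\eta}{2|E_\tau\eta|}=1+\tau a+o(a).
$$
By Lemma 4, the true survival function $S^\tau$ is within $o(a)$ of $S_{m_\tau}$ in $L^2$.

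In both cases, (3) gives $\|S^\tau-S_1-\tau aD_1\|=o(a)$. Define $\hat\tau=4\langle\hat S-S_1,D_1\rangle/a$. Since $\|D_1\|=1/2$,
$$
\|\hat S-S^\tau\|\ge\frac a2\{|\hat\tau-\tau|-o(1)\}. \tag{5}
$$

*Step 2: the lower bound.* Let $K=\lceil\sqrt{n/\delta}\,\rceil$, so that $K=o(n)$ and $K\delta\to\infty$. By the coupling bounds (7) and (8) in Lemma 3, the chain started from zero at time $-K$ agrees with the stationary chain from time $0$ onward, with probability tending to one. Up to a vanishing total variation error, the data are therefore a function of $n+K$ i.i.d. pairs $(A_k,V_k)$.

By Taylor expansion and Lyapunov's central limit theorem, the log-likelihood ratio of these pairs is $\tau W_n-\tau^2/2+o_P(1)$, where $W_n\Rightarrow W\sim N(0,1)$. For such experiments, the local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) states that, for any estimators and any $M<\infty$,
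$$
\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|\tau|\le H}E_\tau\min\{(\hat\tau-\tau)^2,M\}\ge E\min\{W^2,M\}.
$$
This loss is bounded, so the total variation error does not affect it. Combine the inequality with (5), let $M\to\infty$, and note that $a^2/4=1/(4n)+1/(2T)$.

*Step 3: attainment.* Suppose $T=o(N)$. Proposition 2 applies along every sequence $Q_{\tau_n}$ with $\tau_n$ bounded. So for each fixed $s$,
$$
T\operatorname{Reg}^{Q_\tau}(S_{\hat m_s})\to\frac{1+s}{1+2s}
$$
uniformly in $|\tau|\le H$. A diagonal choice of $s\to\infty$ gives the limit $1/2$. ∎

### 3.3. Supporting Results

Let $R$ be stationary reflected Brownian motion on $[0,\infty)$ with generator $u''-u'$. It is reversible, and its marginal law is unit exponential.

#### 3.3.1. Variance of leaf averages

**Proposition 5.** *Under Assumptions 1 and 2, $\operatorname{Var}\mathbb P_Ng=w(g)+o(r)$ for each $g\in\mathcal G$, and*
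$$
\int_0^\infty\operatorname{Var}\mathbb P_Ng_y\,dy=\int_0^\infty w(g_y)\,dy+o(r).
$$

*Proof.* For the first claim let $c_k=\operatorname{Cov}\{g(Z_0),g(Z_k)\}$ and $c(t)=\operatorname{Cov}\{g(R_0),g(R_t)\}$. For the second, take $g=g_y$ and integrate both quantities over $y$.

Since the leaf is a uniformly random subset, the quantity to be evaluated equals
$$
\frac{c_0}N+\Big(1-\frac1N\Big)\frac{2\delta}T\sum_{k=1}^{n-1}\frac{n-k}{n-1}\,c_k .
$$
Lemma 3 gives $|c_k|\le C(1+k\delta)^{-3}$. Also $0\le1-(n-k)^+/(n-1)\le k/n$ for $k\ge1$. So replacing the weighted sum by $\sum_{k\ge1}c_k$ costs $O(T^{-2})$. By Lemma 1, it remains to prove
$$
c_0\to c(0),\qquad \delta\sum_{k\ge1}c_k\to\int_0^\infty c(t)\,dt. \tag{6}
$$

Under (E) both are equalities. Indeed, by Lemma 2, $c_k=Ec(t_k)$, where the $t_k$ form a Poisson process of rate $1/\delta$.

Under (H), Lemma 4 gives $Z_0\Rightarrow\xi$. Donsker's theorem and continuity of the reflection map then give $(Z_0,Z_{\lceil t/\delta\rceil})\Rightarrow(R_0,R_t)$. The limit has continuous marginals, and all moments are bounded by Lemma 3. Hence $c_{\lceil t/\delta\rceil}\to c(t)$. In the integrated case, this uses the identity
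$$
c_k=E\min(Z_0,Z_k)-E\min(Z_0,Z_0'),
$$
where $Z_0'$ is an independent copy of $Z_0$. Dominated convergence proves (6). ∎

The next lemma is the usual Poisson equation calculation (Whitt 1992).

**Lemma 1.** *For $g\in\mathcal G$, the function $c(t)=\operatorname{Cov}\{g(R_0),g(R_t)\}$ is nonnegative, and $\int_0^\infty c(t)\,dt=Eh_g^2$.*

*Proof.* Nonnegativity follows from reversibility. Let $u(x)=\int_0^xh_g$. Then $u'$ is absolutely continuous, $u'(0)=0$, and $u''-u'=\bar g$. By Itô's formula,
$$
u(R_t)-u(R_0)-\int_0^t\bar g(R_z)\,dz
$$
is a square-integrable martingale. Multiplying by $\bar g(R_0)$ and taking expectations gives
$$
\int_0^tc(z)\,dz=E\bar g(R_0)u(R_t)-E\bar gu .
$$
The first term on the right tends to zero because $R$ is mixing. Applying (2) to $h_gu$ shows that $-E\bar gu=Eh_g^2$. ∎

Links between Markovian queues and reflected Brownian motion are classical (Abate and Whitt 1987). We prove the one that we need.

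**Lemma 2.** *Under (E), the law of $(Z_k)$ is that of the stationary chain*
$$Z_k=(Z_{k-1}-A_k)^++V_k,$$
*with independent $A_k\sim\operatorname{Exp}(\lambda)$ and $V_k\sim\operatorname{Exp}(\nu)$. It is also the law of $R$ sampled at the points of an independent Poisson process of rate $1/\delta$.*

*Proof.* Suppose a patient waits $x>0$. When her service begins, all servers are busy, and the next completion occurs after a fresh $\operatorname{Exp}(\nu)$ time $V$. The next patient arrives a time $A$ after her and waits $(x+V-A)^+$.

If that wait is zero, the next delayed patient finds all servers busy and nobody waiting, so her wait is a fresh $\operatorname{Exp}(\nu)$ variable. By memorylessness, the next positive wait is therefore $\operatorname{Exp}(\nu)$ whenever $A>x$. It equals $x-A+V$ when $A\le x$. This proves the first claim.

For bounded continuous $f$, put $F(x)=Ef(x+V)$ and $u(x)=EF((x-A)^+)$. Then
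$$
F-F'/\nu=f,\qquad u+u'/\lambda=F,\qquad u(0)=F(0).
$$
Since $\nu-\lambda=1$, these give $u-\delta(u''-u')=f$ and $u'(0)=0$. By Itô's formula,
$$
u(x)=E_x\int_0^\infty\delta^{-1}e^{-t/\delta}f(R_t)\,dt .
$$
The two transition kernels therefore agree. ∎

#### 3.3.2. Dependence and approximation bounds

The projection argument in part (iii) below follows Wu (2005).

**Lemma 3.** *Under Assumption 1 the following hold, with constants independent of $n$.*

*(i) Every moment of $Z_0$ is bounded.*

*(ii) The covariances $c_k$ in the proof of Proposition 5 satisfy $|c_k|\le C(1+k\delta)^{-3}$.*

*(iii) For 1-Lipschitz $g$ and $q\ge2$, $\|\mathbb P_Ng-Eg(Z_0)\|_q\le C_q\sqrt r$.*

*Proof.* In both cases $Z_k=\max(Z_{k-1}+\eta_k,F_k)$, where $\eta_k=V_k-A_k$. Here $F_k=0$ under (H) and $F_k=V_k$ under (E). Also, in both cases, $E\eta=-\delta$, $\delta$ is bounded, and $\|A\|_q+\|V\|_q\le C_q\sqrt\delta$.

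Let $U_k=\eta_1+\dots+\eta_k$ and $M_k=U_k+k\delta$. The Doob and Burkholder inequalities give
$$
\big\|\max_{j\le k}|M_j|\big\|_q\le C_q\sqrt{k\delta}.
$$

(i) Under (E), $Z_0$ is unit exponential. Under (H), it has the law of $\sup_{k\ge0}U_k$. If $U_k>x$ and $(2^j-1)x\le k\delta<(2^{j+1}-1)x$, then $M_k>2^jx$. Summing over $j\ge0$ gives $P(Z_0>x)\le C_qx^{-q/2}$ for every $q$.

(ii) Run two chains from $z$ and $z'$ with the same inputs. The first equals $\max(z+U_k,G_k)$, where $G_k\ge0$ does not depend on $z$, and likewise for the second. Hence
$$
|Z_k-Z_k'|\le|z-z'|\,1\{z\vee z'+U_k>0\}. \tag{7}
$$
If $z$ and $z'$ have bounded moments of all orders, then for every $p$,
$$
P(z\vee z'+U_k>0)\le P(z\vee z'>k\delta/2)+P(M_k>k\delta/2)\le C_p(1+k\delta)^{-p}. \tag{8}
$$

Take independent stationary starting points. Then $c_k=Eg(Z_0)\{g(Z_k)-g(Z_k')\}$. Its absolute value is at most

- $C\|Z_k-Z_k'\|_2$ for Lipschitz $g$,
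- $P(Z_k\ne Z_k')$ for indicators,
- $E|Z_k-Z_k'|$ in the integrated case.

Now apply (7) and (8).

(iii) Assume $g(0)=0$. Represent $Z_i$ as a function of the inputs up to time $i$. Let $\Pi_j$ be conditional expectation given the inputs up to time $j$, minus that given the inputs up to time $j-1$.

Resampling the input at time $i-k$ changes $Z_{i-k}$ by $O(\sqrt\delta)$ in every $L^q$. So (7), (8) and the Cauchy–Schwarz inequality give
$$
\|\Pi_{i-k}\,g(Z_i)\|_q\le C_q\sqrt\delta\,(1+k\delta)^{-2}.
$$
For fixed $k$ these are martingale differences in $i$. Burkholder's inequality yields
$$
\Big\|\frac1n\sum_{i=1}^ng(Z_i)-Eg(Z_0)\Big\|_q\le\frac{C_q}{\sqrt n}\sum_{k\ge0}\sqrt\delta\,(1+k\delta)^{-2}\le\frac{C_q'}{\sqrt T}.
$$

Given the waits, the leaf is a sample without replacement. Convex functions of its sum have no larger expectation than under sampling with replacement (Hoeffding 1963, Theorem 4). By Burkholder's inequality and (i), the leaf average is thus within $C_q/\sqrt N$ of the full average in $L^q$. ∎

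The last lemma quantifies Kingman's theorem. Bounds of this order are known (Köllerström 1976, Huang and Gurvich 2018, Gaunt and Walton 2020). We include a proof by Stein's method to cover our exact hypotheses.

**Lemma 4.** *Under (H), $|Eg(Z_0)-Eg(\xi)|\le C\sqrt\delta$, uniformly over 1-Lipschitz $g$ and over the indicators $g_y$. Consequently $\|S-S_1\|^2\le C\delta$. Under (E) these errors are zero.*

*Proof.* The claim for (E) follows from Lemma 2. Under (H), let $Z=Z_0$, $\eta=\eta_1$ and $I=(Z+\eta)^-$. Stationarity gives $EI=\delta$.

The variable $\eta+\delta$ is centred, has variance $2\delta$, and has fourth moment $O(\delta^2)$. By Hölder's inequality, $E\eta^-\ge2c\sqrt\delta$ for some $c>0$. Therefore
$$
\delta=EI\ge c\sqrt\delta\,P(Z\le c\sqrt\delta).
$$
The strong Markov property for $\sup_kU_k$ gives $P(x<Z\le x+t)\le P(Z\le t)$ for $x,t\ge0$. By covering, every interval $J$ satisfies
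$$
P(Z\in J)\le C(|J|+\sqrt\delta). \tag{9}
$$
In particular, $EI^2\le E\eta^21\{Z\le|\eta|\}\le C\delta^{3/2}$.

Let $h=h_g$, extended linearly to $x<0$ with slope $h'(0)$. Then $|h'|\le1$, and
$$
|h'(x)-h'(x')|\le2|x-x'|+1\{y\text{ lies between }x\text{ and }x'\}.
$$
The indicator is needed only when $g=g_y$.

With $u(x)=\int_0^xh$, we have $u((Z+\eta)^+)=u(Z+\eta)-h'(0)I^2/2$. Stationarity, Taylor's theorem and (9) now give
$$
0=-\delta Eh(Z)+(\delta+\delta^2/2)Eh'(Z)+O(\delta^{3/2})=\delta E\bar g(Z)+O(\delta^{3/2}).
$$
This proves the first claim. It bounds both the supremum norm and the $L^1$ norm of $S-S_1$ by $C\sqrt\delta$, which gives the second. ∎

## 4. Implications for Wait Time Forecasts

The figures in this section evaluate the asymptotic formulas above and are not empirical results.

For an M/M/c queue with no covariates, $N=n$. By Proposition 1, the likelihood fit then removes the fraction
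$$
\frac{(1-\rho)^2}{2(1+\rho^2)}
$$
of the empirical distribution's regret. This is 50% in light traffic, 10% at $\rho=0.5$, and 0.3% at $\rho=0.9$.

Now take $\rho=0.9$ and $n=45{,}000$ delayed patients, so that $T=500$. In a leaf with $N=5{,}000$, the likelihood fit lowers the regret by 2.4%. The optimal loss has $s_*=4$ and lowers it by 40%.

These findings are compatible with the gains that GVL observe. At mean one the best attainable CRPS is $1/2$, so on a common partition the likelihood fit lowers the total score by a fraction of about $1/(2N)$. A gain of a few percent corresponds to leaves with tens of patients. In our model, such a gain comes from smoothing small leaves and does nothing to reduce the error caused by the queue's own fluctuations.

## 5. Discussion

Knowing that waits are exponential halves the CRPS regret under independence, and it can do so again in heavy traffic. The two regimes call for opposite ends of the family $\ell_s$. Under independence the mean is the most informative statistic. In heavy traffic the mean is driven by a few long congestion episodes, and it is better to rely on short waits, as a large $s$ does. Changing the boosting gradient is enough to make this switch.

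Our analysis has limits:

- We study empirical risk minimizers on a fixed partition, so split selection, early stopping and a data-driven choice of $s$ are not covered.
- The queue is stationary and the covariates are independent of it. This excludes time-varying load and features such as the current queue length.
- We fit the exponential law directly, and do not treat its fourth-root normal approximation.

Service times are inputs to the queue, so these results do not weaken the case for modelling them by likelihood. The main open question is whether the tie survives periodic arrival rates, since time of day is GVL's strongest predictor.
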